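# Aliasing in Random Mask Imaging: The Bandwidth Limit of Convex Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahmani and Romberg showed that nuclear norm minimization recovers an image of length $L$ and an unknown blur from randomly masked convolutions sampled by $N$ sensors, provided that the blur occupies $N$ consecutive frequencies. We determine how far this bandwidth $B$ can be increased. The model is one-dimensional and noiseless, $N$ divides $B$ and $L$, and $2N\le B\le L/2$.

We give a necessary condition and a sufficient condition for recovery, both in terms of the dual of the nuclear norm of Hankel matrices. For large $B/N$ they yield a sharp threshold at $B=2\pi N^2/V$ for images whose normalized intensity has total variation at most $V\ge2\pi$. Below the threshold, an explicit blur with a flat spectrum allows each such image to be recovered, with high probability, from $O((L/N+\log L)\log^2L)$ random masks. Above it, every blur with a flat spectrum fails on some such image, whatever masks are used. For a uniformly random blur and any fixed image, the probability of success is $O(N/\sqrt B)$. This obstruction is caused by the relaxation: under mild conditions, the same data determine the random blur and the image up to $B=L/2$.

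**Keywords.** blind deconvolution, coded masks, aliasing, nuclear norm, Hankel matrices, phase transition

## 1. Introduction

In random mask imaging, an image is modulated by $K$ known masks, blurred by an unknown kernel, and recorded by $N$ equally spaced sensors. Bahmani and Romberg [1] lifted this bilinear problem to a linear one. They proved that nuclear norm minimization succeeds once $K$ exceeds the coherence of the kernel by logarithmic factors. Their theorem assumes that the bandwidth $B$ of the kernel equals $N$, so that the sensors sample the blurred image at its Nyquist rate.

Counting unknowns does not explain this restriction. There are at most $2L$ unknowns at any bandwidth, and every mask supplies $N$ equations. We therefore ask how much aliasing the convex program tolerates.

### 1.1. Contributions

When $B>N$, the lifted measurement operator has a large nullspace that no choice of masks removes. We show that recovery is then governed by how the image and the kernel distribute their energy over the positions between two adjacent sensors. Theorem 1 measures the mismatch of these two distributions by an explicit seminorm. Its necessary and sufficient conditions have the same threshold when the aliases of the kernel are orthogonal and of equal norm and the mismatch is uniformly small. Theorem 2 shows that, under the sufficient condition, few random masks are enough.

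It follows that the bandwidth $N$ in [1] can be raised to order $N^2$ for suitable kernels and images of bounded variation. For kernels with flat spectra and for random kernels, it cannot be raised further. Theorem 3 gives the exact constant for flat spectra. Theorem 4 treats random kernels and, for images with evenly distributed energy, gives the exact exponent of the failure probability. Proposition 1 shows that identifiability continues far beyond the point where the relaxation fails.

### 1.2. Related work

Lifting was introduced to blind deconvolution by Ahmed, Recht and Romberg [2]. Random masks without subsampling were analyzed by Tang and Recht [3], and later by Ling and Strohmer [4], Ahmed [5], and Li and Xia [6], who treat linear methods, gradient descent and noise, respectively. There is no aliasing in these works. Lee et al. [7] study a single subsampled convolution under sparsity assumptions, and Cosse [8] studies blind super-resolution with inputs from random subspaces. We know of no earlier guarantee or bandwidth lower bound for the program of [1] with $B>N$. Failure of the nuclear norm on identifiable rank-one problems is familiar from matrix completion [9].

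Our reduction to few masks uses Gross's golfing scheme [10], and tracks row norms as in [1]. Proposition 1 combines the demixing program of Ling and Strohmer [11] with the cross-relation argument of Xu et al. [12]. The new ingredients are the Hankel obstruction and the certificate that matches it.

### 1.3. Notation

Indices start at zero and $e(s)=\exp(2\pi\mathrm i s)$. Inner products are conjugate-linear in the first argument. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\odot$ is the entrywise product.

For a scalar or vector function $f$ on $\mathbb Z_T$, we write $\operatorname{avg}f$ for its mean, $\|f\|^2=\operatorname{avg}\|f(t)\|^2$, and $f_k=\operatorname{avg}f(t)e(-kt/T)$. The size $|k|$ of a frequency refers to its representative in $[-T/2,T/2]$. A scalar function also denotes the operator of multiplication by it. Constants $c,C$, and those implied by $\lesssim$, depend only on their subscripts.

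## 2. Problem setup

Throughout, $L=NT$ and $B=NR$, where $R$ and $T$ are integers with $2\le R\le T/2$. The image is $x\in\mathbb C^L$ and the kernel is
$$h[i]=\frac1L\sum_{\omega<B}\hat h_\omega\, e(\omega i/L),\qquad \|x\|=\|\hat h\|=1 .$$
The masks are the columns of an $L\times K$ matrix $\Phi$. Under mask $k$, sensor $n$ records $\sum_jh[nT-j]\Phi_{jk}x_j$.

Split $\hat h$ into its *aliases* $h_a=(\hat h_{aN+l})_{l<N}\in\mathbb C^N$, $0\le a<R$, and put
$$H(t)=\sum_{a<R}h_a\,e(at/T),\qquad t\in\mathbb Z_T .$$
The coordinates of $H$ are denoted by $H^{(l)}$. In the same way, every vector of $\mathbb C^B$ is identified isometrically with a $\mathbb C^N$-valued function whose frequencies lie in $\{0,\dots,R-1\}$. Let $P$ be the projection onto these frequencies, and let $Q=I-P$.

Pixel $j$ has *phase* $t_j=-j\bmod T$. We write $x_{[t]}$ for the restriction of $x$ to the $N$ pixels of phase $t$, and $W_{[t]}$ for the corresponding columns of a matrix $W$. For $X\in\mathbb C^{B\times L}$ with columns $X_j$, and for $W\in\mathbb C^{N\times L}$, define
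$$\mathcal S(X)=[X_j(t_j)]_{j<L},\qquad \mathcal A(W)=(\Omega\odot W)\Phi,\qquad \Omega_{lj}=e(-lj/L).$$
The DFT of the data across the sensors is a constant multiple of $\mathcal{AS}(X^\circ)$, where $X^\circ=\hat hx^{\mathsf T}$. The convex program is
$$\min_X\|X\|_*\quad\text{subject to}\quad\mathcal{AS}(X)=\mathcal{AS}(X^\circ).\tag{1}$$
For $R=1$ this would be the program of [1]. We say that (1) *succeeds* if $X^\circ$ is its only minimizer. *Random masks* have independent Rademacher entries.

## 3. Main results

### 3.1. Recovery with unlimited masks

Define the *energy profile* of the image and its *mismatch* with the kernel by
$$p(t)=T\|x_{[t]}\|^2,\qquad\delta(t)=p(t)-\|H(t)\|^2 .$$
The function $\delta$ is real and has mean zero. We measure it by the seminorm
$$\|\delta\|_\star=\min\Big\{\|Z\|:\ Z\in\mathbb C^{R\times R},\ \sum_{i+j+1=k}Z_{ij}=\delta_k\ \text{ for }1\le k\le R\Big\}.$$
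By duality, $\|\delta\|_\star$ is the maximum of $|\sum_{k=1}^Rf_k\delta_k|$ over Hankel matrices $F=(f_{i+j+1})_{i,j<R}$ with $f_k=0$ for $k>R$ and $\|F\|_*\le1$. The seminorm is unchanged when each $\delta_k$ is replaced by $e(k\theta)\delta_k$. Taking $Z$ constant on antidiagonals gives
$$\|\delta\|_\star^2\le\sum_{k=1}^R|\delta_k|^2/k.\tag{2}$$

Let $\Gamma=(\langle h_a,h_{a'}\rangle)_{a,a'<R}$ be the Gram matrix of the aliases. Its extreme eigenvalues satisfy $\sigma_-\le1/R\le\sigma_+$.

**Theorem 1.**

*(i) If $X^\circ$ is a minimizer of (1) for some $\Phi$, of any size and with any complex entries, then*
$$\|\delta\|_\star\le\sigma_+\qquad\text{and}\qquad|\delta_1|\le\|h_0\|\,\|h_{R-1}\|.$$

*(ii) Suppose that $\sigma_->0$ and that, for some $\gamma\in(0,1]$,*
$$\|\delta\|_\star\le(1-\gamma)\sigma_-,\qquad\|\delta\|_\infty\le\gamma^2R\sigma_-/400.\tag{3}$$
*Then (1) succeeds for every $\Phi$ of rank $L$.*

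Thus, when $\Gamma=I/R$ and $\|\delta\|_\infty\to0$, the transition occurs exactly at $R\|\delta\|_\star=1$.

**Remark 1.** Low coherence alone no longer ensures recovery. Let $R\ge3$, and let $\hat h$ be positive, unimodal and symmetric about the center of its band. The ideal bandpass filter is an example. For a constant image,
$$|\delta_1|=\sum_a\langle h_a,h_{a+1}\rangle\ge\|h_0\|^2+\|h_{R-1}\|^2,$$
so (1) fails for all masks.

### 3.2. Recovery with few masks

The role of the coherence is played by
$$\nu=\frac{L\max_l\|H^{(l)}\|^2}{R\sigma_-}.$$
For $R=1$, this formula gives the coherence $\mu$ of [1].

**Theorem 2.** *Fix $\beta>0$ and a pair $(\hat h,x)$ that satisfies the hypotheses of Theorem 1(ii). With*
$$K\gtrsim_\beta\gamma^{-1}(\nu+\log L)\log^2L$$
*random masks, (1) succeeds with probability at least $1-L^{-\beta}$.*

### 3.3. The largest bandwidth

Let $\mathcal X_V$ be the set of unit vectors $x$ whose normalized intensity has cyclic total variation at most $V$:
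$$L\sum_{j\in\mathbb Z_L}\big||x_{j+1}|^2-|x_j|^2\big|\le V.$$
A kernel is *flat* if $|\hat h_\omega|=B^{-1/2}$ for all $\omega<B$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is an $R_0$ such that the following statements hold for $R\ge R_0$, $V\ge2\pi$ and $\beta>0$.*

*(i) Let $B\ge(1+\varepsilon)2\pi N^2/V$. For every flat kernel there is an $x\in\mathcal X_V$ such that $X^\circ$ is not a minimizer of (1) for any $\Phi$. The image is a single bar on a constant background.*

*(ii) Let $B\le(1-\varepsilon)2\pi N^2/V$, and take a flat kernel with orthogonal aliases, such as $\hat h_{aN+l}=B^{-1/2}e(al/N)$. For each $x\in\mathcal X_V$, (1) succeeds with probability at least $1-L^{-\beta}$ from $K\gtrsim_{\beta,\varepsilon}(L/N+\log L)\log^2L$ random masks.*

Fewer than $L/N$ masks cannot determine an image even when the kernel is known. The number of masks in (ii) is within logarithmic factors of this count.

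The scale $N^2$ also governs typical kernels. For these we use
$$K\gtrsim\Big(\frac LN+\frac LB\log L\Big)\log^2L.\tag{4}$$

**Theorem 4.** *Fix $x$, and let $\hat h$ be uniform on the unit sphere of $\mathbb C^B$.*

*(i) The probability that $X^\circ$ is a minimizer of (1) for some $\Phi$ is at most $CN/\sqrt B$.*

*(ii) Let $\varepsilon\in(0,1)$, $R\ge R_0(\varepsilon)$, $x\in\mathcal X_V$ and $B\le(1-\varepsilon)2\pi N^2/V$. Use random masks, independent of $\hat h$, that satisfy (4) with a constant depending on $\beta$ and $\varepsilon$. Then (1) fails with probability at most $C_\varepsilon e^{-c_\varepsilon N^2/B}+L^{-\beta}$.*

*(iii) Let $p\equiv1$ and $\operatorname{rank}\Phi=L$. As $B/N\to\infty$ and $N^2/B\to\infty$, the failure probability is*
$$\exp\big(-(1+o(1))N^2/B\big).$$

The failure in (i) is not caused by a lack of information.

**Proposition 1.** *Let $\hat h$ be as in Theorem 4, let $N\gtrsim_\beta\log L$, and fix an image with $p(t)>0$ for all $t$. Use independent random masks that satisfy (4) with a constant depending on $\beta$. For any $R\le T/2$, with probability at least $1-L^{-\beta}$, the matrix $X^\circ$ can be computed from the data by one semidefinite program followed by linear algebra.*

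## 4. Conclusions

For images of bounded variation, and for random kernels or flat kernels with orthogonal aliases, the convex program of [1] works up to a bandwidth quadratic in the number of sensors. Beyond that scale it can fail on identifiable problems, and additional masks do not help.

We have not determined the limiting success probability for a random kernel when $B/N^2$ tends to a positive constant. Noise, two-dimensional images and the optimal logarithmic factors in $K$ are also left open.

## Appendix A. Proofs of the results in Section 3.1

Both parts of Theorem 1 concern functions $G:\mathbb Z_T\to\mathbb C^N$ that satisfy
$$PG=H,\qquad\langle H(t),G(t)\rangle=p(t)\quad\text{for all }t,\tag{5}$$
together with the following quadratic form on scalar functions:
$$q(b)=\operatorname{avg}(|b|^2p)-\|PbG\|^2 .$$

### A.1. Proof of Theorem 1(i)

If $X^\circ$ minimizes (1), it also minimizes the nuclear norm on the smaller set $\{X:\mathcal S(X)=\mathcal S(X^\circ)\}$. Hence there is a subgradient $Y=\mathcal S^*(W)$ with $\|Y\|\le1$, $Y\bar x=\hat h$ and $Y^*\hat h=\bar x$. For every $A\in\mathbb C^B$,
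$$(Y^*A)_j=\langle W_j,A(t_j)\rangle.\tag{6}$$
Put $G(t)=TW_{[t]}\bar x_{[t]}$. For a scalar function $b$, let $v_j=b(t_j)\bar x_j$. Then (6) gives $Yv=PbG$, and $\|v\|^2=\operatorname{avg}(|b|^2p)$. The three properties of $Y$ therefore imply (5) and $q\ge0$.

Let $g_a$ be the Fourier coefficients of $G$. By (5), $g_a=h_a$ for $0\le a<R$, and
$$p_k=\sum_{a=0}^{R-1}\langle g_a,g_{a+k}\rangle.$$
Consider the matrix of $q$ on the functions $e(-(i+1)t/T)$, $0\le i<R$. For $j=i+k\ge i$, its $(i,j)$ entry is
$$p_k-\sum_{a=i+1}^{R+i}\langle g_a,g_{a+k}\rangle=\sum_{a=0}^{i}\big(\langle h_a,h_{a+k}\rangle-\langle g_{R+a},g_{R+a+k}\rangle\big).$$
Let $\Gamma'$ be the Gram matrix of $g_R,\dots,g_{2R-1}$, and let $S$ be the $R\times R$ matrix with ones on its first subdiagonal. We have shown that
$$\sum_{s\ge0}S^s(\Gamma-\Gamma')S^{*s}\succeq0.\tag{7}$$

Since $T\ge2R$, subtracting the coefficients of $\|H(t)\|^2$ from those of $p$ gives
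$$\delta_k=\sum_{i+j+1=k}\langle h_{R-1-i},g_{R+j}\rangle,\qquad1\le k\le R.\tag{8}$$
The $(0,0)$ entry of (7) says that $\|g_R\|\le\|h_0\|$. Together with (8), this proves the bound on $|\delta_1|$.

Now take a Hankel matrix $F$ as in the dual description of $\|\cdot\|_\star$. Write $F=\Lambda O$, where $\Lambda=(FF^*)^{1/2}$ and $O$ is unitary. The Hankel structure gives $F^*S=S^*F^*$, so
$$(S^*\Lambda S)^2\preceq S^*FF^*S=FSS^*F^*\preceq\Lambda^2 .$$
The square root is operator monotone, and hence $\Lambda-S^*\Lambda S\succeq0$. Take the trace of (7) against this matrix. The sum telescopes and yields
$$\operatorname{tr}(\Lambda\Gamma')\le\operatorname{tr}(\Lambda\Gamma)\le\sigma_+\|F\|_* .$$
Let $U=[h_{R-1},\dots,h_0]$ and $U'=[g_R,\dots,g_{2R-1}]$. By (8) and the symmetry of $F$,
$$\Big|\sum_kf_k\delta_k\Big|=|\operatorname{tr}(U'FU^*)|\le\|U'\Lambda^{1/2}\|_F\,\|\Lambda^{1/2}OU^*\|_F\le\sigma_+\|F\|_* .\qquad\blacksquare$$

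### A.2. Proof of Theorem 1(ii)

Let $G$ be the function given by Lemma 1 below. We have $\|H(t)\|^2\ge R\sigma_-$, so (3) gives $p\ge R\sigma_-/2$. Define
$$W^\circ_{[t]}=G(t)\,x_{[t]}^{\mathsf T}/p(t).$$
We prove a stronger statement, which is needed for Theorem 2: *(1) succeeds whenever $\operatorname{range}(\mathcal A^*)$ contains a matrix $W=W^\circ+E$ such that, for all $t$,*
$$H(t)^*E_{[t]}=0,\qquad E_{[t]}\bar x_{[t]}=0,\qquad T\|E_{[t]}\|^2\le\gamma/14.\tag{9}$$
If $\Phi$ has rank $L$, then $\mathcal A^*$ is onto, and we can take $E=0$.

Let $Y=\mathcal S^*(W)$. Given $A\in\mathbb C^B$, put $b(t)=\langle G(t),A(t)\rangle/p(t)$. By (6) and (9),
$$(Y^*A)_{[t]}=b(t)\bar x_{[t]}+E_{[t]}^*(A-bH)(t),$$
and the two terms are orthogonal. Hence
$$\|Y^*A\|^2\le\operatorname{avg}(|b|^2p)+\frac\gamma{14}\|A-bH\|^2 .$$
Since $\langle bG,A\rangle=\operatorname{avg}(|b|^2p)$, we also have
$$\|A\|^2-\operatorname{avg}(|b|^2p)=\|A-PbG\|^2+q(b).$$
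Lemma 1 gives
$$\|PbG-bH\|^2=\|Pb\xi\|^2+\|QbH\|^2\le\frac{16}{3\gamma}\,q(b).$$
By the triangle and Cauchy–Schwarz inequalities, $\|A-bH\|^2\le\frac7\gamma\big(\|A-PbG\|^2+q(b)\big)$. Combining these bounds yields
$$\|A\|^2-\|Y^*A\|^2\ge\frac\gamma{14}\|A-bH\|^2 .$$

Thus $\|Y\|\le1$. If $\|Y^*A\|=\|A\|$, then $A=bH$, so $QbH=0$, and Lemma 1 shows that $b$ is constant. For $A=H$ we have $b\equiv1$ and $Y^*\hat h=\bar x$. Therefore $1$ is a simple singular value of $Y$, with singular vectors $\hat h$ and $\bar x$.

Every feasible $X$ satisfies $\langle Y,X\rangle=\langle Y,X^\circ\rangle=1$. It follows that $\|X\|_*\ge1$, with equality only for $X=X^\circ$. $\blacksquare$

### A.3. Construction of $G$

**Lemma 1.** *Under the hypotheses of Theorem 1(ii), there is a function $G=H+\xi$ that satisfies (5), obeys $\|G^{(l)}\|^2\le2\|H^{(l)}\|^2$ for all $l$, and satisfies*
$$\|Pb\xi\|\le\|QbH\|,\qquad q(b)\ge\tfrac{3\gamma}8\|QbH\|^2$$
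*for all $b$. Moreover, $QbH=0$ only if $b$ is constant.*

*Proof.* Write $\sigma=\sigma_-$ and $e_a(t)=e(at/T)$. The operator $\Sigma=\sum_lH^{(l)}H^{(l)*}$ acts on scalar functions. It is supported on the range of $P$, where its matrix is $\Gamma^{\mathsf T}$. For an operator $\Xi=Q\Xi P$ to be chosen, set
$$\xi^{(l)}=\Xi\,\Sigma^\dagger H^{(l)},\qquad\text{so that}\qquad\sum_l\xi^{(l)}H^{(l)*}=\Xi .$$
Then (5) is equivalent to
$$\sum_a\langle e_{a+k},\Xi e_a\rangle=\delta_k\qquad\text{for all }k\in\mathbb Z_T.\tag{10}$$

Because $T\ge2R$, we can define
$$D(b)=\|QbP\|_F^2=\|PbQ\|_F^2=\sum_d\min(|d|,R)\,|b_d|^2 .$$
We have
$$\|QbH\|^2\ge\sigma D(b),\qquad\|Pb\xi\|^2\le\sigma^{-1}\|\Xi\|^2D(b).\tag{11}$$
The first inequality proves the last assertion of the lemma. With $J=I-2P$, expanding $q$ by means of (5) gives
$$q(b)=\|QbH\|^2-\|Pb\xi\|^2+\Theta,\qquad\Theta=\tfrac12\operatorname{tr}\big(\bar bJb\,(\Xi+\Xi^*)\big).\tag{12}$$

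*Low frequencies.* Put $m=\gamma R/16$ and $\varphi_k=(1-|k|/m)_+$. Let $Z$ attain $\|\delta\|_\star$, and set $Z'_{ij}=\varphi_{i+j+1}Z_{ij}$. The sequence $\varphi$ is the Fourier transform of a probability measure. Hence $Z'$ is an average of products of $Z$ with diagonal unitary matrices, and $\|Z'\|\le(1-\gamma)\sigma$. Define
$$\Xi_+=\sum_{i,j}Z'_{ij}\,e_{R+i}e_{R-1-j}^*,\qquad\Xi_-=\sum_{i,j}\overline{Z'_{ij}}\,e_{-1-j}e_i^* .$$
These operators have orthogonal domains and orthogonal ranges, so $\|\Xi_++\Xi_-\|=\|Z'\|$. Together they contribute $\varphi_k\delta_k$ to the left side of (10).

*Remaining frequencies.* Define a real function $\lambda$ by $\lambda_k=\psi_k\delta_k$, where
$$\psi_k=1/\min\big(\max(|k|,m),R\big).$$
The operator $Q\lambda P$ contributes $\min(|k|,R)\lambda_k=(1-\varphi_k)\delta_k$ to (10). Therefore (10) holds for
$$\Xi=\Xi_++\Xi_-+Q\lambda P.$$

As a function of $|k|$, the multiplier $\psi+\varphi/m$ is positive, convex, nonincreasing, and constant beyond $R$. It is thus a nonnegative mixture of a constant and the triangles $(1-|k|/r)_+$ with $r\le R$. So it is positive definite on $\mathbb Z_T$, as is $\varphi/m$. The norm of a positive definite multiplier on $\ell_\infty$ is its value at zero. Consequently,
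$$\|\lambda\|_\infty\le3\|\delta\|_\infty/m\le\gamma\sigma/8,\qquad\|\Xi\|\le(1-7\gamma/8)\sigma .$$
The second bound gives $\|\xi^{(l)}\|\le\|H^{(l)}\|$, and hence the bound on $G^{(l)}$. With (11), it also gives $\|Pb\xi\|\le\|QbH\|$.

*Contribution of $\Xi_\pm$ to $\Theta$.* Let $U=\Xi_-+\Xi_-^*$, and let $M$ be multiplication by $e_R$. Then $\Xi_++\Xi_+^*=MUM^*$. Since $M$ commutes with $b$, the contribution equals
$$\operatorname{tr}(\bar b\,Q'b\,U),\qquad Q'=I-P-M^*PM.$$
Here $Q'$ projects onto the frequencies outside $[-R,R-1]$. The operator $U$ has norm at most $\sigma$ and is supported on the at most $2m$ frequencies in $[-m,m-1]$. The contribution therefore has modulus at most
$$2m\sigma\sum_{|d|>R-m}|b_d|^2\le\frac{2m\sigma}{R-m}D(b)\le\frac{\gamma\sigma}4D(b).$$

*Contribution of $Q\lambda P$ to $\Theta$.* We have $Q\lambda P+P\lambda Q=(\lambda-J\lambda J)/2$. Put $C_b=Jb-bJ$. Since $\lambda$ commutes with $b$, the contribution equals
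$$\tfrac14\operatorname{tr}\big(\lambda(\bar bJb-J\bar bJbJ)\big)=-\tfrac14\operatorname{tr}(\lambda\,C_b^*JC_b).$$
Because $\|C_b\|_F^2=8D(b)$, its modulus is at most $2\|\lambda\|_\infty D(b)\le\gamma\sigma D(b)/4$.

Finally, (11) and (12) give
$$q(b)\ge\|QbH\|^2-(1-3\gamma/8)\,\sigma D(b)\ge\tfrac{3\gamma}8\|QbH\|^2.\qquad\blacksquare$$

## Appendix B. Proofs of the results in Section 3.2

### B.1. A tool from probability theory

Let $X,X_1,\dots,X_n$ be i.i.d. random $d_1\times d_2$ matrices with $\|\mathbb EXX^*\|\le v$ and $\|\mathbb EX^*X\|\le v$. If $r\ge2+2\log(d_1+d_2+n)$, then with probability at least $1-e^{-r}$,
$$\Big\|\frac1n\sum_kX_k-\mathbb EX\Big\|\lesssim\sqrt{\frac{vr}n}+\frac rn\big(\mathbb E\|X\|^r\big)^{1/r}.\tag{13}$$
This is the matrix moment inequality of [13, Theorem A.1], combined with dilation, symmetrization and Markov's inequality.

### B.2. Proof of Theorem 2

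Let $\rho(W)$ denote the largest Euclidean norm of a row of $W$. Set
$$u_t=H(t)/\|H(t)\|,\qquad v_t=\bar x_{[t]}/\|x_{[t]}\|.\tag{14}$$
Since $\|H(t)\|^2\ge R\sigma_-$, we have $\sum_t|u_t(l)|^2\le\nu/N$ for every $l$. Lemma 1 and the bound $p\ge R\sigma_-/2$ give
$$\rho(W^\circ)^2=\max_l\operatorname{avg}\big(|G^{(l)}|^2/p\big)\le4\nu/L.$$
Lemma 2 below, with $\eta^2=\gamma/56$, now provides a matrix $E$ that satisfies (9). $\blacksquare$

### B.3. A supplementary lemma

**Lemma 2.** *Let $u_t,v_t\in\mathbb C^N$ be unit vectors, and let $\nu$ be any number with $\sum_t|u_t(l)|^2\le\nu/N$ for all $l$. Let $\mathcal T$ be the space of matrices whose blocks have the form $W_{[t]}=u_ta_t^*+c_tv_t^*$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal T$. Fix $W^\circ\in\mathcal T$ and $\eta\in(0,1]$, and take $K\gtrsim_\beta\eta^{-2}(\nu+\log L)\log^2L$ random masks.*

*With probability at least $1-L^{-\beta}$, the operator $\mathcal A$ is injective on $\mathcal T$, and $\operatorname{range}(\mathcal A^*)$ contains a matrix $W^\circ+E$ with*
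$$\mathcal PE=0,\qquad\max_t\|E_{[t]}\|\le\eta\sqrt{N/\nu}\,\rho(W^\circ).$$

*Proof.* The matrix $\Phi$ has rank $L$ except with probability at most $L2^{L-K}$. We may therefore assume that $K\le(\beta+2)L$. Summing the hypothesis over $l$ shows that $\nu\ge T$. Put $r=C_\beta\log L$.

*One batch.* Fix $W$ with $\rho(W)=1$. For a mask $\phi$, let
$$y=(\Omega\odot W)\phi,\qquad X=\bar\Omega\odot(y\phi^{\mathsf T}).$$
Then $X\in\operatorname{range}(\mathcal A^*)$ and $\mathbb EX=W$.

Each $\Omega_{[t]}/\sqrt N$ is unitary. Therefore $\|X_{[t]}\|=\sqrt N\|y\|_\infty$ and $\mathbb EX_{[t]}X_{[t]}^*\preceq NI$. The fourth-moment inequality $\mathbb E|\langle a,\phi\rangle|^2|\langle c,\phi\rangle|^2\le3\|a\|^2\|c\|^2$ gives $\mathbb EX_{[t]}^*X_{[t]}\preceq3NI$. Khintchine's inequality gives $(\mathbb E\|y\|_\infty^{2r})^{1/2r}\lesssim\sqrt r$.

For fixed $l$, consider the vector $((X_{[t]}v_t)_l)_{t\in\mathbb Z_T}$. It equals $y_l$ times the image of $\phi$ under a matrix with $T$ orthonormal rows. Its second moment is at most $3T$. By subgaussian concentration of the norm, its $L_r$ norm is $O(\sqrt r(\sqrt T+\sqrt r))$.

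Let $\Delta(W)$ be the average of $X-W$ over $n\ge C\eta^{-2}(\nu+r)r$ masks. Apply (13) for each $t$ and each $l$. Except with probability $2Le^{-r}$,
$$\max_t\|\Delta(W)_{[t]}\|\le\frac\eta4\sqrt{N/\nu}\,\rho(W),\qquad\max_l\sum_t|(\Delta(W)_{[t]}v_t)_l|^2\le\frac{\rho(W)^2}{16}.\tag{15}$$
By homogeneity, this holds for any fixed $W$. Since
$$(\mathcal P\Delta)_{[t]}=u_tu_t^*\Delta_{[t]}(I-v_tv_t^*)+\Delta_{[t]}v_tv_t^*,$$
the bounds (15) imply $\rho(\mathcal P\Delta(W))\le\rho(W)/2$.

*Iteration.* Use $\ell=\lceil\log_24L\rceil$ independent batches, with operators $\Delta_1,\dots,\Delta_\ell$. For $W\in\mathcal T$, put $W^{0}=W$ and $W^{i}=-\mathcal P\Delta_i(W^{i-1})$. Define linear maps
$$\Pi W=W^{\ell},\qquad\mathcal GW=\sum_{i=1}^\ell\big(W^{i-1}+\Delta_i(W^{i-1})\big)\in\operatorname{range}(\mathcal A^*).$$
Then $\mathcal{PG}=I-\Pi$ on $\mathcal T$.

Apply (15) to each batch, conditionally on the earlier batches. Do this for $W=W^\circ$ and for the at most $2L$ elements of an orthonormal basis of $\mathcal T$. With probability at least $1-L^{-\beta}$, all these matrices satisfy
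$$\|\Pi W\|_F\le2^{-\ell}\sqrt N\rho(W),\qquad\max_t\|((I-\mathcal P)\mathcal GW)_{[t]}\|\le\frac\eta2\sqrt{N/\nu}\,\rho(W).$$
By linearity, both bounds hold for every $W\in\mathcal T$ with $\sqrt{2L}\|W\|_F$ in place of $\rho(W)$. In particular, $\|\Pi\|\le1/2$. Thus $\mathcal P$ maps $\operatorname{range}(\mathcal A^*)$ onto $\mathcal T$, which means that $\mathcal A$ is injective on $\mathcal T$.

Finally, let $W'=(I-\Pi)^{-1}W^\circ$. Then
$$\sqrt{2L}\,\|W'-W^\circ\|_F\le2\sqrt{2L}\,\|\Pi W^\circ\|_F\le\rho(W^\circ).$$
The matrix $\mathcal GW'=\mathcal GW^\circ+\mathcal G(W'-W^\circ)$ therefore has the required form. $\blacksquare$

## Appendix C. Proofs of the results in Section 3.3

### C.1. Proof of Theorem 3

(i) Let $V'=(1+\varepsilon)2\pi N/R\le V$. Choose an interval of $s=\lfloor T/2\rfloor$ pixels. Let $x\ge0$ have intensity $L|x_j|^2$ equal to $1-V's/(2L)$ outside the interval, and larger by $V'/2$ inside it. For $R\ge4$, this defines a unit vector in $\mathcal X_V$. Its profile satisfies
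$$|p_1|=\frac{V'}{2N}\cdot\frac{\sin(\pi s/T)}{T\sin(\pi/T)}\ge\frac{1+\varepsilon}R\cos\frac\pi{2T}>\frac1R$$
when $R\ge R_0$.

Translating the interval multiplies $p_1$ by each $T$-th root of unity in turn. The mean of $|\delta_1|^2$ over these translations is thus at least $|p_1|^2$. Some translate therefore has $|\delta_1|>1/R=\|h_0\|\|h_{R-1}\|$, and Theorem 1(i) applies.

(ii) The hypotheses imply $R\le N$, so the displayed kernel does have orthogonal aliases. For any flat kernel with orthogonal aliases, $\Gamma=I/R$, $\delta=p-1$ and $\nu=T$. Lemma 3 below gives
$$\|p-1\|_\infty\le\pi/R,\qquad R\|p\|_\star\le(1-\varepsilon)(1+C/R).\tag{16}$$
For large $R$, (3) holds with $\gamma=\varepsilon/2$, and Theorem 2 applies. $\blacksquare$

### C.2. Proof of Theorem 4

Write $\hat h=z/\|z\|$, where $z$ has independent $\mathcal{CN}(0,1/B)$ entries and aliases $z_0,\dots,z_{R-1}$. Set $z_a=0$ for other indices $a$, and put
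$$\tau_k=\sum_a\langle z_a,z_{a+k}\rangle,\qquad\alpha(t)=\|H(t)\|^2,\qquad s=N^2/B=N/R .$$
Then $\alpha_k=\tau_k/\|z\|^2$ for $1\le k\le R$, and $\|\alpha-1\|_\infty\le\|R\Gamma-I\|$. We use the standard bound for Gaussian sample covariance matrices [14]: for $0<\theta<1$,
$$\mathbb P(\|R\Gamma-I\|>\theta)\le Ce^{-c\theta^2N}\qquad\text{if }s\ge C\theta^{-2}.\tag{17}$$

(i) We may assume that $R\ge8$, since otherwise the claimed bound is trivial. Choose $\zeta$ with $|\zeta|=1$ and $\Re(\zeta p_1)=0$. By Theorem 1(i), optimality of $X^\circ$ requires
$$|\Re(\zeta\tau_1)|\le\|z_0\|\|z_{R-1}\|.$$
Condition on all aliases except those with $a\equiv1\pmod4$ and $a\le R-2$. The right side is then fixed. The variable $\Re(\zeta\tau_1)$ is Gaussian with variance
$$v=\frac1{2B}\sum_a\|\bar\zeta z_{a-1}+\zeta z_{a+1}\|^2,$$
where the sum runs over the excepted indices. The variable $B^2v$ has a gamma distribution of unit scale and shape $N\lfloor(R+1)/4\rfloor\ge\max(2,B/8)$. Hence $\mathbb Ev^{-1}\lesssim B$. Bounding the Gaussian density and using the Cauchy–Schwarz inequality, we see that the probability in question is at most
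$$\mathbb E\big[\|z_0\|\|z_{R-1}\|v^{-1/2}\big]\lesssim\sqrt B/R=N/\sqrt B .$$

(ii) By enlarging $C_\varepsilon$, we may assume that $s$ is large. Apply Lemma 4 below with both parameters equal to $\varepsilon/4$, and apply (17) with $\theta=c\varepsilon^2$. Except with probability $C_\varepsilon e^{-c_\varepsilon s}$, we have $R\|\alpha\|_\star\le\varepsilon/4$, $\|R\Gamma-I\|\le\theta$ and $\|z\|^2\ge1/2$. For large $R$, these bounds and (16) imply (3) with $\gamma=\varepsilon/4$.

Each $B\|z\|^2\|H^{(l)}\|^2$ is a sum of $R$ independent standard exponential variables. Except with further probability $L^{-\beta-1}$, it follows that
$$L\max_l\|H^{(l)}\|^2\lesssim_\beta\frac LN+\frac LB\log L.\tag{18}$$
Theorem 2, applied with $\beta+1$, completes the proof.

(iii) Fix a small $\varepsilon>0$. Apply Lemma 4 with $u=1-2\varepsilon$ and (17) with $\theta=c\varepsilon^2$. Then (3) holds with $\gamma=\varepsilon$, except with probability
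$$e^{-(1-\varepsilon)(1-2\varepsilon)^2s}+Ce^{-c_\varepsilon Rs}.$$
This bounds the failure probability from above.

For the lower bound, Theorem 1(i) shows that (1) fails whenever $\Re\tau_1>\|z_0\|\|z_{R-1}\|$. Conditionally on the aliases of even index, $\Re\tau_1$ is a centered Gaussian with variance
$$\frac1{2B}\sum_{a<R,\ a\text{ odd}}\|z_{a-1}+z_{a+1}\|^2 .$$
The sum tends to $1$ in probability. Since $B/R^2=s$,
$$\mathbb P\big(\Re\tau_1>(1+\varepsilon)/R\big)\ge e^{-((1+\varepsilon)^2+o(1))s}.$$
The event $\|z_0\|\|z_{R-1}\|>(1+\varepsilon)/R$ has probability at most $2e^{-c\varepsilon^2Rs}$, which is negligible in comparison. Letting $\varepsilon\to0$ in both bounds proves the claim. $\blacksquare$

### C.3. Proof of Proposition 1

Since $N\gtrsim_\beta\log L$, Gaussian concentration gives (18) and $\min_t\|H(t)\|^2\ge1/2$, except with probability $L^{-\beta}/2$. Apply Lemma 2 with the vectors (14), exponent $\beta+1$, and
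$$\nu=2L\max_l\|H^{(l)}\|^2,\qquad\eta=\tfrac12,\qquad W^\circ_{[t]}=u_tv_t^*.$$
Here $\rho(W^\circ)\le\sqrt{\nu/N}$, so $\|E_{[t]}\|\le1/2$. Thus $W^\circ+E$ certifies that $\mathcal S(X^\circ)$ solves
$$\min_W\sum_t\|W_{[t]}\|_*\quad\text{subject to}\quad\mathcal A(W)=\mathcal{AS}(X^\circ),$$
and that every solution lies in $\mathcal T$. Injectivity on $\mathcal T$ makes the solution unique. Its blocks $H(t)x_{[t]}^{\mathsf T}$ reveal the direction of each $H(t)$.

Next, solve the linear conditions $A(t)\in\mathbb CH(t)$, $t\in\mathbb Z_T$, for $A\in\mathbb C^B$. Each $A^{(l)}H^{(0)}-A^{(0)}H^{(l)}$ is a polynomial in $e(t/T)$ of degree at most $2R-2$ with $T$ roots, so it vanishes identically. Almost surely, $H^{(0)}$ has degree $R-1$ and is coprime to $H^{(1)}$. Hence $A^{(0)}=cH^{(0)}$ for a scalar $c$, and then $A=cH$. Any nonzero solution, together with the blocks, determines $X^\circ$. $\blacksquare$

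### C.4. Supplementary lemmas

**Lemma 3.** *If $x\in\mathcal X_V$, then*
$$\|p-1\|_\infty\le\frac V{2N},\qquad\|p\|_\star\le\Big(1+\frac CT\Big)\frac V{2\pi N}.$$

*Proof.* The cyclic total variation of $p$ is at most $V/N$, which gives the first bound. Decomposing $p$ into level sets expresses it as a constant plus a nonnegative combination of indicators of arcs, with total weight at most $V/(2N)$. It suffices to show that each such indicator has seminorm at most $1/\pi+C/T$.

Up to factors $e(k\theta)$, the indicator has coefficients $\sin(k\vartheta)/(T\sin(\pi k/T))$ for some $\vartheta\in[0,\pi]$. For $k\le T/2$, these differ from $\sin(k\vartheta)/(\pi k)$ by $O(k/T^2)$. By (2), the difference has seminorm $O(1/T)$.

It remains to find a contraction $Z$ with antidiagonal sums $\sin(k\vartheta)/k$. Put $w=\sin\vartheta$, and set
$$Z_{00}=w,\qquad Z_{01}=Z_{10}=\tfrac12w\cos\vartheta,\qquad Z_{ij}=\frac{\sin k\vartheta}{k(k-2)}\quad(i,j\ge1,\ k=i+j+1\le R).$$
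All other entries are zero. The block $i,j\ge1$ has squared Frobenius norm at most
$$\sum_{k\ge3}\frac1{k^2(k-2)}=1-\frac{\pi^2}{12}<\frac14 .$$
Therefore
$$\|Z\|\le\left\|\begin{pmatrix}w&\frac12w|\cos\vartheta|\\ \frac12w|\cos\vartheta|&\frac12\end{pmatrix}\right\|\le1,$$
because $(1-w)/2\ge w^2(1-w^2)/4$ for $0\le w\le1$. $\blacksquare$

**Lemma 4.** *In the notation of Section C.2, let $0<\varepsilon\le u\le1$. If $R$ and $s$ exceed a constant depending only on $\varepsilon$, then*
$$\mathbb P(R\|\alpha\|_\star>u)\le e^{-(1-\varepsilon)u^2s}.$$

*Proof.* For $f=(f_1,\dots,f_R)$, the quantity $\Re\sum_kf_k\tau_k$ is a Hermitian form in $z$. Its matrix has trace zero, squared Frobenius norm at most $B\|f\|_2^2/2$, and spectral norm at most $\|f\|_1$. After diagonalization, Bernstein's inequality for exponential variables gives
$$\mathbb P\Big(\Re\sum_kf_k\tau_k>\|f\|_2\sqrt{y/B}+\|f\|_1\,y/B\Big)\le e^{-y}.\tag{19}$$
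Take $y=(1-\varepsilon/2)u^2s$. Then $R\sqrt{y/B}\le(1-\varepsilon/4)u$ and $Ry/B\le1/R$. Split $\tau$ into $\tau^{\rm lo}$, supported on $k<2^{j_0}$, and the remainder $\tau^{\rm hi}$.

Consider a dyadic range $2^j\le k<2^{j+1}$, $k\le R$, with $j\ge j_0$. The Hankel matrix with entries $\tau_k/k$ on these antidiagonals has norm at most $\sup_\theta|\sum_k\tau_ke(k\theta)/k|$. By sampling this trigonometric polynomial, we bound the supremum by a constant times the maximum of $O(2^j)$ forms as in (19). Each has $\|f\|_2\le2^{-j/2}$ and $\|f\|_1\le1$. Apply (19) with $y+2j$ in place of $y$, and sum over $j$. Except with probability $Ce^{-y}$,
$$R\|\tau^{\rm hi}\|_\star\lesssim2^{-j_0/4}+R^{-1}\log^2R .$$
Choose $j_0=j_0(\varepsilon)$, and then $R$, large enough that $R\|\tau^{\rm hi}\|_\star\le\varepsilon u/32$.

By (2), $\|\tau^{\rm lo}\|_\star\le\|\tau^{\rm lo}\|_2$. Apply (19) on an $(\varepsilon/16)$-net of the unit sphere of $\mathbb C^{2^{j_0}-1}$. For large $R$, except with probability $C_\varepsilon e^{-y}$,
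$$R\|\tau^{\rm lo}\|_\star\le\frac{(1-\varepsilon/4)u+2^{j_0/2}/R}{1-\varepsilon/16}\le(1-\varepsilon/8)u .$$

Finally, $\|z\|^2\ge1-\varepsilon/32$ except with probability $e^{-c\varepsilon^2R^2s}$. On the intersection of these events, $R\|\alpha\|_\star\le u$. The exceptional probabilities sum to at most $C_\varepsilon e^{-y}$, which is at most $e^{-(1-\varepsilon)u^2s}$ for large $s$. $\blacksquare$

## References

[1] S. Bahmani and J. Romberg, *Lifting for blind deconvolution in random mask imaging: identifiability and convex relaxation*, arXiv:1501.00046, 2015.

[2] A. Ahmed, B. Recht and J. Romberg, *Blind deconvolution using convex programming*, IEEE Trans. Inform. Theory 60 (2014).

[3] G. Tang and B. Recht, *Convex blind deconvolution with random masks*, Computational Optical Sensing and Imaging, 2014.

[4] S. Ling and T. Strohmer, *Self-calibration and bilinear inverse problems via linear least squares*, SIAM J. Imaging Sci. 11 (2018).

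[5] A. Ahmed, *Blind deconvolution using modulated inputs*, arXiv:1811.08453, 2018.

[6] S. Li and Y. Xia, *Stable recovery guarantees for blind deconvolution under random mask assumption*, arXiv:2503.03765, 2025.

[7] K. Lee, Y. Li, M. Junge and Y. Bresler, *Blind recovery of sparse signals from subsampled convolution*, arXiv:1511.06149, 2015.

[8] A. Cosse, *From blind deconvolution to blind super-resolution through convex programming*, arXiv:1709.09279, 2017.

[9] A. Cosse and L. Demanet, *Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation*, Found. Comput. Math. 21 (2021).

[10] D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory 57 (2011).

[11] S. Ling and T. Strohmer, *Blind deconvolution meets blind demixing: algorithms and performance bounds*, arXiv:1512.07730, 2015.

[12] G. Xu, H. Liu, L. Tong and T. Kailath, *A least-squares approach to blind channel identification*, IEEE Trans. Signal Process. 43 (1995).

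[13] R. Y. Chen, A. Gittens and J. A. Tropp, *The masked sample covariance estimator: an analysis via matrix concentration inequalities*, arXiv:1109.1637; Inf. Inference 1 (2012).

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
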